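# On universal classes of bounded VC$_n$-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that if every countable class on $\omega^2$ of VC$_2$-dimension at most 1 is a trace of a class $\mathcal U$ on $\omega^2$, then $\mathcal U$ has infinite VC$_2$-dimension. If the classes need only be contained in traces, then the least dimension of a class on $\omega^2$ which is universal for dimension $d\ge 1$ is exactly $d+1$. Both results hold for VC$_n$-dimension with any $n\ge2$. They also hold for the usual VC-dimension, with 6 in place of 1 in the first and with $d\ge2$ in the second.

## 1 Introduction and Preliminaries

Finite VC-dimension is the combinatorial content both of NIP in model theory and of PAC-learnability in learning theory. Its version for product sets, VC$_n$-dimension, was defined in [4] for the study of $n$-dependent formulas. A corresponding notion of PAC$_n$-learning was proposed in [2, 3].

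Takeuchi [1] found a PAC$_2$-learnable class of infinite VC$_2$-dimension, and repaired the definition by restricting the data to the support of the measure. His note ends with a proposition stated without proof [1, Proposition 12]. It asserts that for each $d$ some "universal" class on $\omega^2$ of VC$_2$-dimension $d$ passes its sample complexity on to all classes of dimension at most $d$ on countable sets. Amalgamation is suggested as the method. Later work [5], whose proof is disputed in [6], addresses whether finite dimension implies learnability. We do not use it.

In this note we ask whether a class can be universal in the structural sense, that is, contain a copy of every class of dimension at most $d$. There are two natural meanings of "copy". A *trace* inherits proper learners, and a *subclass of a trace* inherits improper ones. For traces, we show that no finite dimension is enough. For subclasses of traces, dimension $d$ is not enough but $d+1$ is. This does not refute the proposition of [1] as worded, since that speaks only of sample complexity. It shows that the proposition cannot be strengthened to either kind of universality.

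Embeddings and universal classes for the usual VC-dimension were introduced by Ben-David and Litman [7]. Lower bounds are known for embeddings into special classes, such as extremal ones [8]. In our results the host class is arbitrary. The closest results that we know concern countable graphs. There is no universal $C_4$-free graph [9], and for some families of graphs universality fails even when the condition on the host is relaxed [11, 12]. From this subject (see [10]) we borrow the first step of our proofs: among continuum many copies in a countable host, two agree on a prescribed finite set. The usual second step uses algebraic closure to show that they agree further. That step is not available here, because points can be duplicated without changing VC$_n$-dimension. To our knowledge the two theorems below are new even for $n=1$.

Fix $n\ge1$. Let $X=X_0\times\dots\times X_{n-1}$ and $Y=Y_0\times\dots\times Y_{n-1}$ be nonempty sets. A *class* on $X$ is a nonempty subset of $2^X$. We identify sets with their characteristic functions, and $h\in\omega$ with $\{0,\dots,h-1\}$. A class is *closed* if it is closed in the product topology.

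**Definition 1.** A *box of height $h$* is a set $B_0\times\dots\times B_{n-1}\subset X$ with all $|B_i|=h$. A class $\mathcal C$ *shatters* a set $B$ if $\{f|B : f\in\mathcal C\}=2^B$. We write $VC_n(\mathcal C)$ for the supremum of the heights of shattered boxes.

**Definition 2.** Let $\mathcal C$ be a class on $X$ and $\mathcal U$ a class on $Y$.

1. A *product map* $e:X\to Y$ is given by maps $e_i:X_i\to Y_i$, not necessarily injective. Put $e^*\mathcal U=\{u\circ e: u\in\mathcal U\}$.
2. $\mathcal C$ is a *trace* of $\mathcal U$ if $\mathcal C=e^*\mathcal U$ for some product map $e$.
3. $\mathcal C$ *embeds* in $\mathcal U$ if $\mathcal C\subset e^*\mathcal U$ for some product map $e$.

The map $e$ is injective on any box shattered by $e^*\mathcal U$, so $VC_n(e^*\mathcal U)\le VC_n(\mathcal U)$.

**Remark 3.** Let $n=2$, let $X,Y$ be countable and let $e$ be injective. In [1, Definition 10] the learner sees the target on $D_\mu(\bar x)$, the set of points of positive mass on the rows and columns through the sample $\bar x$. If $\nu$ is the image of $\mu$ under $e$, then $D_\nu(e(\bar x))=e(D_\mu(\bar x))$. So we can run a learner for $\mathcal U$ on data from $\mathcal C\subset e^*\mathcal U$ and compose its output with $e$, keeping the sample complexity. If $\mathcal C=e^*\mathcal U$, outputs in $\mathcal U$ become outputs in $\mathcal C$.

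Our results are the following.

**Theorem 4.** Put $d_1=6$, and $d_n=1$ for $n\ge2$. Let $\mathcal U$ be a class on $Y$, where $|Y|<2^{\aleph_0}$. Suppose that every countable class on $\omega^n$ of VC$_n$-dimension at most $d_n$ is a trace of $\mathcal U$, or that every closed one is. Then $VC_n(\mathcal U)=\infty$.

**Theorem 5.** Let $d\ge1$ and $(n,d)\ne(1,1)$.

1. Let $\mathcal U$ be a class on $Y$, where $|Y|<2^{\aleph_0}$. If every countable class on $\omega^n$ of VC$_n$-dimension at most $d$ embeds in $\mathcal U$, then $VC_n(\mathcal U)\ge d+1$.
2. There is a class on $\omega^n$ of VC$_n$-dimension $d+1$ in which every class on $\omega^n$ of dimension at most $d$ embeds by an injective product map.

**Remark 6.** The bound on $|Y|$ is sharp. Let $\mathcal C^i$ be classes of dimension at most $d$ on product sets $X^i$, and fix $c^i\in\mathcal C^i$. Let $Y_r$ be the disjoint union of the sets $X^i_r$. Extend each $f\in\mathcal C^i$ by $c^{i'}$ on $X^{i'}$ for $i'\neq i$, and by 0 elsewhere. Every set shattered by the resulting class lies in a single $X^i$, where the trace is $\mathcal C^i$. So this class has dimension at most $d$. There are only $2^{\aleph_0}$ countable or closed classes on $\omega^n$, so $|Y|=2^{\aleph_0}$ suffices for all of them. Likewise a countable $Y$ suffices for all classes on finite sets.

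Both counterexamples have the following form. Fix $h\ge2$ and let $\Sigma$ be the set of functions from the product set $h^{n-1}$ to $2$. Its elements are called *symbols*, and the two constant ones are written $0$ and $1$. Thus $\Sigma=\{0,1\}$ if $n=1$, and $|\Sigma|\ge4$ if $n\geq 2$.

For a countable set $I$, we regard a subset of $\Sigma^I$ as a class on $I\times h^{n-1}$. Extension by zeros turns it into a class on $\omega^n$ and preserves dimension, countability and closedness. So the hypotheses of the theorems apply to these classes too.

Suppose that $e^\alpha:I\times h^{n-1}\to Y$ are product maps, indexed by a set of size $2^{\aleph_0}$. For $u\in\mathcal U$ put $u^\alpha=u\circ e^\alpha\in\Sigma^I$. We say that $\alpha$ and $\beta$ *agree on* $A\subset I$ if $e^\alpha_0|A=e^\beta_0|A$ and $e^\alpha_i=e^\beta_i$ for $0<i<n$. In this case $u^\alpha|A=u^\beta|A$ for all $u$.

**Lemma 7.**

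1. If $|Y|<2^{\aleph_0}$, there is $\alpha$ such that for every finite $A\subset I$, some $\beta\ne\alpha$ agrees with $\alpha$ on $A$.
2. Suppose that each of $\beta_0,\dots,\beta_{h-1}$ agrees with $\alpha$ on some set, and let $x_0,\dots,x_{h-1}\in I$. If $(u^{\beta_i}(x_i))_{i<h}$ takes all values in $\Sigma^h$ as $u$ ranges over $\mathcal U$, then $VC_n(\mathcal U)\ge h$.

*Proof.* (1) An index $\alpha$ for which the conclusion fails at $A$ is determined by $(A,e_0^\alpha|A,e_1^\alpha,\dots,e^\alpha_{n-1})$. There are at most $|Y|+\aleph_0$ such tuples.

(2) The maps $i\mapsto e_0^{\beta_i}(x_i)$ and $e_1^\alpha,\dots,e_{n-1}^\alpha$ form a product map $e:h^n\to Y$ such that $e^*\mathcal U$ shatters $h^n$. □

## 2 The counterexample for traces

In this section we prove Theorem 4. We construct one class of small dimension with continuum many pairwise disjoint closed subclasses $\mathcal C_\alpha$. If they are all traces of $\mathcal U$, then an element of $\mathcal U$ which represents a member of $\mathcal C_\alpha$ also represents a different member of $\mathcal C_\beta$. The class is designed to turn these differences into arbitrary patterns, wherever they occur.

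Fix $h\ge2$ and put $k=|\Sigma|^h$. We need a sparse hypergraph which meets all dense products. Statements of this kind go back to Erdős and Hajnal [13], and we include a proof.

**Lemma 8.** Let $W_j$ $(j<k)$ be sets of size $N$, each partitioned into $b$ blocks of equal size. Let $0<\eta\le1$ and suppose that $b^2\ge2k^3N\eta^{-2k}$. Then there is $E\subset\prod_jW_j$ with the following properties.

1. Two distinct members of $E$ have their $j$-th entries in the same block for at most one $j$.
2. $E$ meets $\prod_jG_j$ whenever $G_j\subset W_j$ and $|G_j|\ge\eta N$ for all $j$.

*Proof.* We add tuples one at a time, preserving (1). Each new tuple will lie in at least a fraction $\eta^k/2$ of the products in (2) which have not yet been met.

Suppose that $m$ tuples have been chosen in this way and some product has not been met. There are at most $2^{kN}$ products, so $2^{kN}\exp(-m\eta^k/2)\ge1$. Hence $m\le2kN\eta^{-k}$. The fraction of all tuples which share blocks with a chosen tuple in two coordinates is at most $mk^2/(2b^2)\le\eta^k/2$. Call the other tuples admissible. The admissible tuples in any one product make up at least a fraction $\eta^k/2$ of all tuples. By averaging, some admissible tuple lies in the required fraction of the remaining products. □

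Put
$$q=6k^3|\Sigma|(192|\Sigma|)^{2k},\qquad q_t=q^{t+2},\qquad \eta_t=(192|\Sigma|)^{-t-1}\qquad(t\in\omega).$$
Let $A_t$ be a set of size $q_t$, split into equal halves $A_t^0$ and $A_t^1$.

**Definition 9.** Let $K$ be the compact space $k\times\prod_{t\in\omega}(A_t)^3$.

1. The points with first coordinate $j$ form *sheet* $j$. The coordinate of a point in $(A_t)^3$ is its *layer* $t$, and consists of three *digits*.
2. A *$t$-cube* is a subset of a sheet obtained by fixing the layers $0,\dots,t$.
3. A *$t$-cell* is a subset of a sheet obtained by fixing the layers below $t$ and one of the three digits of layer $t$.
4. A *move* from a $t$-cell $P$ is a triple $(Q,P',\sigma)$, where $Q\subset P$ is a $t$-cube, $P'\subset Q$ is a $(t+1)$-cell, and $\sigma\in\Sigma$.
5. A *position at time $t$* is a tuple $(P_j)_{j<k}$, where $P_j$ is a $t$-cell in sheet $j$.

There are $N=3|\Sigma|q_t^2q_{t+1}$ moves from a $t$-cell. They fall into $b=q_t^2$ equal blocks according to their cube $Q$. Since
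$$q_t^2/q_{t+1}=q^{t+1}\ge6k^3|\Sigma|\eta_t^{-2k},$$
Lemma 8 applies with $\eta=\eta_t$. So for every position $(P_j)_{j<k}$ at time $t$ we can fix a set of $k$-tuples of moves, called the *steps* from that position, such that:

- **(S1)** Two distinct steps use the same cube in at most one sheet.
- **(S2)** If $G_j$ is a set containing at least a fraction $\eta_t$ of the moves from $P_j$, for each $j$, then $\prod_jG_j$ contains a step.

The cells $P'$ of a step form a position at time $t+1$. Fix an initial position $(P_{0,j})_{j<k}$ whose prescribed digits lie in $A_0^0$. A *path* is a finite sequence of consecutive steps starting there.

Write $(Q_{t,j},P_{t+1,j},\sigma_{t,j})$ for the move of a path at time $t$ in sheet $j$. We call
$$R_{t,j}=Q_{t,j}\setminus P_{t+1,j}$$
a *piece* of the path. The pieces of one path are pairwise disjoint, because $Q_{t+1,j}\subset P_{t+1,j}$.

**Definition 10.**

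1. A *cube test* is a function $K\to\Sigma$ which is $1$ on one cube and $0$ elsewhere.
2. Take a path of length $T$ and a number $a\le T$. Suppose that for each $j$, at most one $t\in[a,T)$ has $\sigma_{t,j}\ne0$. The associated *path test with starting time $a$* is the function $K\to\Sigma$ which equals $\sigma_{t,j}$ on $R_{t,j}$ for $a\le t<T$ and $j<k$, and equals $0$ elsewhere.
3. Let $I$ be the countable set of all these tests. For $y\in K$ define $f_y\in\Sigma^I$ by $f_y(x)=x(y)$. Put $\mathcal C=\{f_y:y\in K\}$.
4. For $\alpha\in2^\omega$ with $\alpha(0)=0$, put $K_\alpha=k\times\prod_t(A_t^{\alpha(t)})^3$ and $\mathcal C_\alpha=\{f_y:y\in K_\alpha\}$.

For each path test we fix a path and a starting time which define it. The tests are continuous and separate the points of $K$. Hence $y\mapsto f_y$ is injective and each $\mathcal C_\alpha$ is closed.

We begin with the dimension of $\mathcal C$.

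**Lemma 11.** Let $x,x'$ be path tests, and let $m$ be the length of the longest common initial segment of their paths. Outside the pieces of these $m$ steps, all points where $x$ and $x'$ are both nonzero lie in a single sheet.

*Proof.* Let $y$ be such a point, in sheet $j$. For each of the two paths, $y$ lies in a piece at some time $\ge m$. So both paths have a step at time $m$, and the cubes of both steps in sheet $j$ contain $y$. These two cubes are therefore equal. The two steps are distinct and start from the same position, so (S1) leaves only one possible $j$. □

**Proposition 12.** $VC_n(\mathcal C)\le d_n$.

*Proof.* First let $n\ge2$. Suppose that a box $\{x,x'\}\times B$ of height 2 is shattered. Then $|B|\ge2$, and $(x(y)|B,\,x'(y)|B)$ takes all values in $2^B\times2^B$. A cube test takes only two values, so $x$ and $x'$ are path tests. Moreover, $(x(y),x'(y))$ takes at least six values $(\sigma,\sigma')$ in which $\sigma,\sigma'$ are distinct and nonzero.

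No such value is taken on a piece of a common initial step, since there each test equals either $0$ or the symbol of that piece. By Lemma 11, all six values are taken in one sheet. But a path test has at most one nonzero value on each sheet, a contradiction.

Now let $n=1$, so that tests are subsets of $K$. Call some tests *independent on* $S\subset K$ if points of $S$ realize all their membership patterns.

**Claim A.** No four tests are independent on a sheet.

On a sheet, a test is empty, a cube or a piece. So a nonempty one lies in some $t$-cube and is a union of $(t+1)$-cubes. Two such sets with different $t$ are nested or disjoint, and two lying in different $t$-cubes are disjoint. Also a cube contains all its pieces. Hence four independent tests would be pieces $Q\setminus P$ of one cube $Q$. Two of the four cells $P$ prescribe the same digit, so they are equal or disjoint. The corresponding two pieces are then equal or cover $Q$. Both cases contradict independence. (End of Proof of Claim A)

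Suppose that seven tests are independent on $K$. If one were a cube, the others would be independent on its sheet. So all are path tests. Let $x_0$ be one with the latest starting time, and let $m$ be the length of the longest initial segment common to all seven paths. Choose another test $x_1$ whose path shares exactly $m$ initial steps with that of $x_0$, and let $x_2$ be a third test.

On the pieces of the first $m$ steps, $x_0=1$ implies $x_2=1$. By Lemma 11, the set where $x_0=x_1=1$ and $x_2=0$ lies in one sheet. The remaining four tests are independent on this set, contrary to Claim A. □

Next we show that the classes $\mathcal C_\alpha$ have no common host of small dimension.

**Proposition 13.** If $|Y|<2^{\aleph_0}$ and every $\mathcal C_\alpha$ is a trace of a class $\mathcal U$ on $Y$, then $VC_n(\mathcal U)\ge h$.

*Proof.* Choose product maps $e^\beta$ with $\mathcal C_\beta=(e^\beta)^*\mathcal U$, and fix $\alpha$ as in Lemma 7(1). For $y\in K_\alpha$ choose $u_y\in\mathcal U$ with $u_y^\alpha=f_y$. Since $\mathcal C_\beta$ is the whole trace, there is a point $\varphi_\beta(y)\in K_\beta$ such that
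$$u_y^\beta(x)=x(\varphi_\beta(y))\qquad\text{for all }x\in I.$$

Let $\lambda$ be the measure concentrated on $K_\alpha$ which is the uniform product probability measure in each sheet of $K_\alpha$. The maps $\varphi_\beta$ need not be measurable, so we use its outer measure $\lambda^*$. If a cell $P$ meets $K_\alpha$, the *density* of a set $F$ in $P$ is $\lambda^*(F\cap P)/\lambda(P)$.

A *state* of length $t$ is a path of length $t$ together with sets $F_j\subset K_\alpha\cap P_{t,j}$ $(j<k)$, each of density at least $8^{-t}$ in $P_{t,j}$. The empty path with $F_j=K_\alpha\cap P_{0,j}$ is a state.

**Claim B.** Let a state with sets $F_j$ be given, and let $\rho_j\in\Sigma$ for $j<k$. Then there are a state with sets $F'_j\subset F_j$, a test $x$, and an index $\beta$ agreeing with $\alpha$ on some set, such that $u_y^\beta(x)=\rho_j$ for all $j$ and all $y\in F_j'$.

Let $a$ be the length of the given state. Choose $\beta\ne\alpha$ which agrees with $\alpha$ on the finitely many tests of $a$-cubes, and write $\varphi=\varphi_\beta$. Then $y$ and $\varphi(y)$ lie in the same $a$-cube for every $y\in K_\alpha$.

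Declare all $j<k$ *unfinished*. We extend the state one step at a time, shrinking the sets $F_j$. At time $t$ we maintain the following condition:

$(*)$ If $j$ is unfinished and $y\in F_j$, then $y$ and $\varphi(y)$ lie in the same $t$-cube.

For an unfinished $j$, the set $F_j$ is the union of four sets. The first consists of those $y$ which have the same layer $t+1$ as $\varphi(y)$. The others, one for each $r<3$, consist of those $y$ which differ from $\varphi(y)$ in digit $r$ of layer $t+1$. Replace $F_j$ by one of the four which has at least a quarter of its outer measure. Then choose $r_j$ and $\sigma_j$ as follows.

- If we kept the first set, put $r_j=0$ and $\sigma_j=0$. The index $j$ stays unfinished.
- If we kept the set for digit $r$, put $r_j=r$ and $\sigma_j=\rho_j$. We say that $j$ *finishes at time $t$*.
- If $j$ finished earlier, leave $F_j$ unchanged and put $r_j=0$ and $\sigma_j=0$.

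For each $j$, consider the $(t+1)$-cells inside $P_{t,j}$ which prescribe digit $r_j$ of layer $t+1$ and meet $K_\alpha$. There are $q_t^2q_{t+1}/8$ of them, and they partition $P_{t,j}\cap K_\alpha$ into parts of equal measure. By subadditivity, the average density of $F_j$ in them is at least $2\cdot8^{-t-1}$. So $F_j$ has density at least $8^{-t-1}$ in at least a fraction $8^{-t-1}$ of them.

Let $G_j$ be the set of moves to these latter cells with symbol $\sigma_j$. Its share of all moves from $P_{t,j}$ is at least
$$\frac{8^{-t-1}}{24|\Sigma|}\ge\eta_t.$$
By (S2) there is a step in $\prod_jG_j$. Append it to the path and replace $F_j$ by $F_j\cap P_{t+1,j}$. We obtain a state of length $t+1$ which satisfies $(*)$.

Suppose that $j$ finished at time $t$, and let $y$ belong to the new set $F_j$. Then $\varphi(y)\in Q_{t,j}$ by $(*)$, while $\varphi(y)$ differs from $y$ in the digit of layer $t+1$ prescribed by $P_{t+1,j}$. Hence $\varphi(y)\in R_{t,j}$, and $\sigma_{t,j}=\rho_j$.

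Take $s$ with $\alpha(s)\ne\beta(s)$. A point of $K_\alpha$ and a point of $K_\beta$ always differ in layer $s$. The sets $F_j$ are nonempty, so $(*)$ shows that $s>a$ and that every $j$ has finished when the path has length $s$. From time $a$ on, this path has at most one nonzero symbol in each sheet. So it defines a path test $x$ with starting time $a$. For $y$ in the final set $F_j$ we have $u_y^\beta(x)=x(\varphi(y))=\rho_j$. (End of Proof of Claim B)

Enumerate $\Sigma^h$ as $\{\tau_j:j<k\}$. Apply Claim B successively for $i=0,\dots,h-1$ with $\rho_j=\tau_j(i)$, obtaining $\beta_i$ and $x_i$. Pick $y_j$ in the $j$-th set of the last state. Then
$$\big(u_{y_j}^{\beta_i}(x_i)\big)_{i<h}=\tau_j\qquad(j<k),$$
and Lemma 7(2) applies. □

*Proof of Theorem 4.* For closed classes, apply Propositions 12 and 13 for every $h$. For countable classes, choose a countable dense subclass of each $\mathcal C_\alpha$. If this subclass equals $e^*\mathcal U$, then $\mathcal C_\alpha=e^*\overline{\mathcal U}$ by compactness, where $\overline{\mathcal U}$ is the closure of $\mathcal U$. Thus $VC_n(\overline{\mathcal U})\ge h$ for every $h$. Taking the closure does not change restrictions to finite sets, so $VC_n(\mathcal U)=\infty$. □

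## 3 The counterexample for embeddings

In this section we prove Theorem 5. Let $d\ge1$ with $(n,d)\ne(1,1)$, and put $h=d+1$. We call $B\subset I$ *shattered* by a subset of $\Sigma^I$ if every element of $\Sigma^B$ occurs as a restriction. A subset of $\Sigma^I$ has VC$_n$-dimension at most $d$ exactly when it shatters no $h$-element subset of $I$.

A *rule* is a triple $(S,v,\sigma)$, where $S\subset I$ has size $d$, $v\in I\setminus S$ and $\sigma\in\Sigma$. Its *source* is $S$, its *target* is $v$, and its *scope* is $S\cup\{v\}$. A function *obeys* the rule unless it is constantly $1$ on $S$ and has value $\sigma$ at $v$.

If a class realizes all the patterns on a scope which obey the rule, then a host of dimension $d$ cannot add the remaining one. We will use this to force rules whose source lies in one copy and whose target lies in another.

Let $I$ now be the disjoint union of *groups* $G_r$ $(r\in\omega)$. The group $G_r$ is the disjoint union of a *node* $v_r$ and of $d$-element sets $T_{r,\sigma}$, one for each $\sigma\in\Sigma\setminus\{1\}$. Put
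$$L=d(|\Sigma|-1)\big((|\Sigma|-1)(|\Sigma|^h-1)+1\big),\qquad M=2^L.$$
Let $H_r=\{v_{r+1-2^i}:0\le i\le L\}$ for $r\ge M$, and $H_r=\{v_r\}$ for $r<M$. A nonzero integer is a difference of two powers of 2 in at most one way. Therefore
$$|H_r\cap H_{r'}|\le1\qquad(r\ne r').\tag{1}$$

**Definition 14.** Let $\alpha:\omega\setminus M\to\{0,1\}$.

1. The *inner rules* are $(T_{r,\sigma},v_r,\sigma)$ for $r\in\omega$ and $\sigma\ne1$.
2. Let $r\ge M$. For each inner rule with target $v_r$, each pattern on its scope which obeys it is an *ordinary task* at $r$. There is one additional *special task* at $r$, whose pattern is constantly $\alpha(r)$ on $T_{r,0}\cup\{v_r\}$. This pattern also obeys its inner rule.
3. Distribute the $L$ nodes of $H_r\setminus\{v_r\}$ among the tasks at $r$, independently of $\alpha$. Each task receives $d(|\Sigma|-1)$ nodes, called its *ports*.
4. For a task at $r$ with pattern $\pi$, split its ports into $d$-element sets $S_\rho$, indexed by the symbols $\rho\ne\pi(v_r)$. The triples $(S_\rho,v_r,\rho)$ are the *outer rules* of this task.
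5. A *short pattern* is a pattern on the scope of an inner or outer rule which obeys that rule.
6. The *long pattern* of a task is its pattern $\pi$, together with the value $1$ on the whole group of each of its ports.

Only the special tasks, with their outer rules and the associated patterns, depend on $\alpha$. Distinct rules with the same target have disjoint sources.

**Proposition 15.** For each $\alpha$ there is a countable class $\mathcal D_\alpha\subset\Sigma^I$ with $VC_n(\mathcal D_\alpha)\le d$ which contains an extension of every short and every long pattern.

*Proof.* First let $n\ge2$. Choose distinct symbols $\circ,\star\notin\{0,1\}$. Let $w$ be a short or long pattern, belonging to a rule with target $v_r$ or to a task at $r$. The nodes in its domain lie in $H_r$. We extend $w$ using only the values $0$ and $\circ$, so that it obeys all rules. We need to consider only the *active* rules, those on whose source $w$ is defined and constantly $1$. There are three cases for the target $v_m$.

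- *$v_m$ is outside the domain of $w$.* No inner rule with this target is active. By (1), at most one outer rule is. Give $v_m$ a value in $\{0,\circ\}$ which is not forbidden.
- *$v_m$ is in the domain and $m\ne r$.* Then $H_m\cap H_r=\{v_m\}$, so no outer rule with this target is active. An inner rule can be active only if $w$ is long and $v_m$ is one of its ports. In that case $w(v_m)=1$, which is allowed.
- *$m=r$.* If $w$ is short, only its own rule can be active. If $w$ is long, only the inner rule and the outer rules of its task can be active. All these are obeyed.

Give all remaining points the value $0$, and let $\mathcal D_\alpha$ consist of these extensions. No scope is shattered, since all rules are obeyed. In each extension, the occurrences of $\star$ lie in a single scope. So an $h$-element set which is not a scope never receives the constant pattern $\star$.

Now let $n=1$ and $d\ge2$. Extend all short and long patterns by $0$, and view the members of the resulting class $\mathcal D_\alpha$ as finite sets. The inner scopes are the groups. Each task has one outer rule. If $Z$ is its scope, the long pattern of the task has domain $D(Z)=\bigcup_{v_l\in Z}G_l$. By (1), scopes of distinct rules share at most one point.

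We check that every member obeys every rule. Since $d\ge2$, a short member can contain only the source of its own rule. A long member can contain only the sources of its own inner and outer rules and of the inner rules at its ports. It obeys all these rules. Hence no scope is shattered.

Suppose that another $h$-element set $B$ is shattered. Some member contains $B$, and this member must be long. So $B\subset D(Z)$ for some outer scope $Z$. Since $B\ne Z$, there is a point $b\in B$ which is not a node, say $b\in G_l$. Since $B\ne G_l$, there is $b'\in B\cap G_{l'}$ with $l'\ne l$.

No scope contains both $b$ and $b'$, and $Z$ is the only outer scope containing both $v_l$ and $v_{l'}$. So only one member of $\mathcal D_\alpha$ contains both $b$ and $b'$. As $|B|\ge3$, shattering $B$ requires at least two. □

The next proposition proves Theorem 5(1).

**Proposition 16.** If $|Y|<2^{\aleph_0}$ and every $\mathcal D_\alpha$ embeds in a class $\mathcal U$ on $Y$, then $VC_n(\mathcal U)\ge d+1$.

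*Proof.* Suppose that $VC_n(\mathcal U)\le d$, and choose embeddings $e^\alpha$. By Lemma 7(1) there are $\alpha\ne\beta$ which agree on $\{v_r:r<M\}$. By symmetry we may assume that $\alpha(s)=1$ and $\beta(s)=0$ for some $s\ge M$.

For every $u\in\mathcal U$, the function $u^\alpha$ obeys all the rules for $\alpha$. Otherwise it would shatter a scope together with the short patterns. Likewise $u^\beta$ obeys all the rules for $\beta$.

**Claim C.** For all $r\in\omega$, $\sigma\ne1$ and $u\in\mathcal U$, if $u^\alpha$ is constantly $1$ on $T_{r,\sigma}$, then $u^\beta(v_r)\ne\sigma$.

We use induction on $r$. For $r<M$ this is an inner rule, because $u^\beta(v_r)=u^\alpha(v_r)$.

Let $r\ge M$. Consider a task at $r$ on the scope $T_{r,\sigma}\cup\{v_r\}$, with pattern $\pi_\alpha$ for $\alpha$ and $\pi_\beta$ for $\beta$. Choose $u\in\mathcal U$ such that $u^\alpha$ extends its long pattern for $\alpha$. If $v_l$ is a port of the task, then $l<r$ and $u^\alpha$ is constantly $1$ on $G_l$. By induction, $u^\beta(v_l)=1$. The outer rules of the task for $\beta$ now force $u^\beta(v_r)=\pi_\beta(v_r)$. Thus
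$$\big(u^\alpha|T_{r,\sigma},\ u^\beta(v_r)\big)=\big(\pi_\alpha|T_{r,\sigma},\ \pi_\beta(v_r)\big).\tag{2}$$
For ordinary tasks $\pi_\alpha=\pi_\beta$. So, as $u$ varies, the left side of (2) takes every value other than $(1,\dots,1,\sigma)$. By Lemma 7(2) it cannot take that value as well. (End of Proof of Claim C)

Finally, apply (2) to the special task at $s$. It gives $u$ such that $u^\alpha$ is constantly $1$ on $T_{s,0}$ and $u^\beta(v_s)=0$. This contradicts Claim C. □

One more dimension is enough. We use the familiar device of labelling each point by the finite structure up to that point.

*Proof of Theorem 5(2).* For a class $\mathcal C$ on $\omega^n$, let $\mathcal C|m$ be its restriction to $\{0,\dots,m\}^n$. Let $V$ be the countably infinite set of pairs $(m,\mathcal E)$, where $\mathcal E$ is a class on $\{0,\dots,m\}^n$ of dimension at most $d$.

If $VC_n(\mathcal C)\le d$, define an injection $e_{\mathcal C}:\omega\to V$ by $e_{\mathcal C}(m)=(m,\mathcal C|m)$, and apply it in every coordinate. Let $\mathcal U$ be the class on $V^n$ consisting of the images $e_{\mathcal C}(f)$, for all such $\mathcal C$ and all sets $f\in\mathcal C$. Each such $\mathcal C$ embeds in $\mathcal U$.

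Suppose that $\mathcal U$ shatters a box $B$ of height $d+2$. Some member of $\mathcal U$ contains $B$, so all sides of $B$ lie in the range of one map $e_{\mathcal C}$. Let $m$ be largest such that $e_{\mathcal C}(m)$ belongs to a side, and choose $b\in B$ having it as a coordinate.

If $b\in e_{\mathcal C'}(g)$ with $g\in\mathcal C'$, then $\mathcal C'|m=\mathcal C|m$. Hence $e_{\mathcal C'}$ and $e_{\mathcal C}$ coincide on $\{0,\dots,m\}$, and on $B$ the set $e_{\mathcal C'}(g)$ agrees with the image of a member of $\mathcal C|m$. The members of $\mathcal U$ which contain $b$ shatter $B\setminus\{b\}$, and this set contains a box of height $d+1$. So $\mathcal C|m$ shatters a box of height $d+1$, a contradiction. Thus $VC_n(\mathcal U)\le d+1$, and equality follows from part (1). □

The case $n=1$ has a consequence for graphs. The VC-dimension of a graph is that of its family of open neighborhoods.

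**Corollary 17.** Let $d\ge2$. No countable graph of VC-dimension at most $d$ contains all countable graphs of VC-dimension at most $d$ as induced subgraphs.

*Proof.* By Proposition 16, it suffices to show that the bipartite incidence graph of $I$ and $\mathcal D_\alpha$ has VC-dimension at most $d$. A shattered set has a common neighbor, so it lies on one side. Since $\emptyset\in\mathcal D_\alpha$, Proposition 15 handles the side $I$.

Suppose that $h$ members of $\mathcal D_\alpha$ form a shattered set. Each has at least $2^d>h$ points, so all are long. The intersection of two distinct long members lies in one group. Our $h$ members have a common point, so this group is the same for all pairs. It must contain at least $2^h-h-1>h$ points, but it has only $h$. □

For $n\ge2$, Theorem 4 already applies to the smallest positive dimension. For the usual VC-dimension we have not determined the best constant.

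**Problem 18.** Find the least $d$ such that no class of finite VC-dimension on $\omega$ has every countable class on $\omega$ of VC-dimension at most $d$ as a trace. By Theorem 4, it is at most 6.
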